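# When Cross Entropy Separates Classes: Linear-Probe Guarantees for Label-Smoothed Instance Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised representations are commonly trained with softmax losses and judged by linear probes. Yet the standard guarantee, which derives a good probe from a spectral gap of the augmentations, concerns a quadratic loss. We prove such a guarantee for DIET, which predicts the index of each sample with label-smoothed cross entropy, and for its memory-efficient in-batch loss. We take the encoder to be unconstrained and put weight decay on the head and the features. Let $1-\eta$ be the smoothing level and $B$ the batch size. Let the weight decay be a fixed fraction of $\eta$, and let $k$ count the singular values of the augmentation operator above a threshold just below that fraction. If the embedding dimension is at least of order $k$, up to logarithms, then *every local minimum* has probe error $O(\alpha)+\widetilde O(\eta k+k/B)$. Here $\alpha$ is the probability that augmentation changes the label. Given enough dimensions, corrupting an $\epsilon$ fraction of the data adds only $\widetilde O(\epsilon)$, whereas a vanishing fraction of outliers can ruin the spectral contrastive loss. For the full softmax we show that the term $\eta k$ is optimal up to logarithms. We also show that batches of order $k$ are needed in the worst case.

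## 1 Introduction

Parametric instance discrimination gives each training example its own class and trains an ordinary classifier on augmented views. Gan et al. show that this recipe, called DIET, competes with far more elaborate self-supervised learning (SSL) pipelines. Their implementation uses cross entropy, weight decay and unusually heavy label smoothing, at level $0.8$. Its scalable version, s-DIET, evaluates the softmax only on the indices in the current batch.

Why should such features make semantic classes linearly separable? Gan et al. approach this question through two equivalences. One links cross entropy to InfoNCE when the dimension is as large as the dataset. The other links a squared-error variant, MSE-DIET, to the spectral contrastive loss (SCL), for which HaoChen et al. (2021) proved a linear-probe guarantee. Neither covers cross entropy in low dimension, label smoothing, or the in-batch softmax.

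We analyze this objective directly, with an unconstrained encoder and weight decay on the head and the features. To our knowledge, this gives the first guarantee of small linear-probe error for a softmax SSL loss that assumes only a spectral condition and approximately label-preserving augmentations. Our **contributions** are:

- We give a label-free certificate. With enough smoothing, batch size and dimension, a small mean feature norm at a local minimum implies that all nearly augmentation-invariant labelings are linearly decodable (§ 4.1).
- We deduce that, under a spectral gap and in an explicit range of hyperparameters, every local minimum matches the SCL guarantee up to constants and additive terms (§ 4.2).
- We show that heavy smoothing, and batches comparable to the number of clusters, are necessary in the worst case (§ 4.3).
- We show that the guarantee tolerates outliers on which MSE-DIET and SCL fail completely (§ 4.4).

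## 2 Background: Why Cross Entropy Needs Its Own Theory

**Quadratic losses learn the augmentation kernel.** A minimizer of SCL spans the leading singular functions of the augmentation operator. A labeling that augmentations rarely change lies close to this span. This gives probe error $O(\alpha/\gamma)$, where $\gamma$ is the spectral gap (HaoChen et al., 2021).

**Softmax losses learn its logarithm.** Unconstrained softmax logits recover the entrywise logarithm of the kernel (cf. Johnson et al., 2023). Taking logarithms can remove a class indicator from the span. Existing guarantees for softmax features therefore use more structure. Examples are conditional independence given the class (Arora et al., 2019), a function class adapted to the clusters (Parulekar et al., 2023), and a von Mises–Fisher latent model (Reizinger et al., 2024).

**Intuition.** Smoothing replaces $\log K$ by $\log(1-\eta+\eta K)$, which is nearly linear where $\eta K$ is small. This alone proves little. The density ratio $K$ can be as large as the dataset, and the logits are constrained to low rank. We instead show that, at a stationary point, the nonlinear part of the softmax has small total mass on every view *and* on every instance. That is enough to run a spectral argument on the gradient of the loss.

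## 3 Label-Smoothed Instance Discrimination

**Data.** Let $I$ be uniform on $[N]$, and let $X$ be a random augmented view of instance $I$. It takes values in a finite set $\mathcal X$, each with positive probability. Views of different instances may coincide. Write $P$ for the law of $(I,X)$. The *singular values* $1=\sigma_1\ge\sigma_2\ge\dots$ of a joint law are those of the operator $g\mapsto\mathbb E[g(I)\mid X]$ between the $L^2$ spaces of its marginals, padded with zeros.

**Objective.** Let $2\le B\le N$. Given $(I,X)$, let $S$ be a uniformly random $B$-subset of $[N]$ containing $I$. For a head $W=(w_i)_{i\in[N]}$ with $w_i\in\mathbb R^d$ and an arbitrary encoder $f:\mathcal X\to\mathbb R^d$, set

$$
q_j=\frac{e^{w_j^\top f(X)}}{\sum_{l\in S}e^{w_l^\top f(X)}},\qquad t_j=\eta\,\mathbf 1[j=I]+\frac{1-\eta}{B}\qquad(j\in S),
$$

$$
\mathcal L(W,f)=-\mathbb E\sum_{j\in S}t_j\log q_j+\frac\lambda2\Big(\mathbb E|w_I|^2+\mathbb E|f(X)|^2\Big).\tag{1}
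$$

Here $\eta\in(0,1]$ and $\lambda>0$. Taking $B=N$ gives DIET, and $B<N$ gives the batch cross entropy of s-DIET. The penalty on $f$ stands in for weight decay on the network, as in the unconstrained features model (Zhu et al., 2021). Throughout,

$$
\rho=\lambda/\eta,\qquad a=\log(1+4\eta B),\qquad \ell=1+a .
$$

A *second-order stationary point* has zero gradient and positive semidefinite Hessian. Every local minimum is one.

**Definition 1.** *A labeling $y$ assigns a one-hot vector, with any number of classes, to each instance and each view. Its leakage and probe error are*

$$
\alpha=\Pr[y(I)\ne y(X)],\qquad \mathcal E(f,y)=\min_{A,b}\ \mathbb E\,|Af(X)+b-y(X)|^2 .
$$

We always have $\mathcal E\le1$. Predicting the largest coordinate of the optimal probe misclassifies a view with probability at most $2\mathcal E$.

## 4 Theoretical Analysis

All proofs are in Appx. A.

### 4.1 The Feature Norm Is a Label-Free Certificate

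Our first result assumes nothing about the data.

**Theorem 1.** *For $\rho,\gamma\in(0,1)$ there is a constant $C$ with the following property. Suppose $B\ge C$, $\eta\ell^2\le1/C$ and $d\ge C\ell^2$. Let $(W,f)$ be a second-order stationary point of (1), put $m=\mathbb E|f(X)|^2$, and suppose that*

$$
\rho+\frac{m}{\eta d}\le1-\gamma .\tag{2}
$$

*Then every labeling satisfies*

$$
\mathcal E(f,y)\le\frac{9\alpha}{\gamma}+C\left[\Big(\ell+\frac1{\eta B}\Big)m+\frac1{B^2}\right].
$$

Informally, (2) says that the embedding has spare capacity. An invariant labeling that was missing from the features would then provide a direction of negative curvature.

### 4.2 Every Local Minimum Separates the Classes

A spectral gap forces the certificate to hold, even if only the uncorrupted part of the data has the gap.

**Theorem 2.** *Let $\gamma>0$ and $0<\rho\le1-\gamma$. There is a constant $C=C(\rho,\gamma)$ with the following property. Suppose $P=(1-\epsilon)P_0+\epsilon P_1$, where $P_0$ has singular values $\sigma_j$ and $P_1$ is an arbitrary law. Let $k\ge1$, let $(W,f)$ be any second-order stationary point of (1), and let $y$ be any labeling.*

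*(a) (Any batch size.) If $\sigma_{k+1}\le\rho-\gamma$ and $d\ge C(\ell^2+\ell k+\epsilon a/\eta)$, then*

$$
\mathcal E(f,y)\le\frac{18\alpha}{\gamma}+C\ell^2\Big(\eta k+\frac kB+\epsilon\Big).
$$

*(b) (Weight decay not matched to the spectrum.) If $\sigma_{k+1}\le1-\gamma$, $\eta B\le1/C$ and $d\ge C(k+\epsilon B)$, then*

$$
\mathcal E(f,y)\le\frac{18\alpha}{\gamma}+C\,\frac dB .
$$

Part (a) includes the full softmax and holds in arbitrarily large dimension. Any gap $\sigma_{k+1}<1$ meets its spectral condition for suitable $\rho$ and $\gamma$. In part (b), $\rho$ may be any small constant, and any number of singular values may exceed it.

**Memory.** Fix a tolerance $\delta\in(0,1]$ with $\delta\ge\epsilon$. Apply (b) with $B=\lceil k/\delta\rceil\le N$, $\eta=1/(CB)$ and $d$ of order $k$. Every local minimum then has error $18\alpha/\gamma+O(\delta)$. A training step touches $O(k^2/\delta)$ head parameters, regardless of the dataset size. The argument never requires the batch gradient to approximate the full gradient.

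### 4.3 Smoothing and Batch Size Are Both Necessary

**Theorem 3.** *Each statement below holds for every $d\ge k$ and every global minimizer of (1).*

*(a) For each $\rho\in(0,1)$ there is a constant $C$ such that the following holds for all $\eta\in(0,1]$ and $k\ge C$. There is a dataset with $\eta N\le k^C$ and $\sigma_{k+1}\le\rho-\gamma$, where $\gamma=\rho(1-\rho)/2$, and there is a labeling with $\alpha=0$, such that for $B=N$,*

$$
\mathcal E(f,y)\ge\min\{1,\eta k\}/C .
$$

*(b) Let $B=N=k$ be divisible by $4$, and let $\eta\in(0,1]$ and $\lambda>0$ be arbitrary. There are augmentations and a binary labeling with $\alpha\le2/\sqrt{\eta k}$ for which every affine classifier on $f$ has error at least $1/4$.*

*(c) There is an absolute constant $C_0$ such that the conclusion of (b) holds with $\alpha\le C_0B/k$ whenever $N=k$ is divisible by $4$, $2\le B\le k/C_0$, $\eta\le1/2$ and $\lambda>0$.*

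In (a) we have $\ell=O(\log k)$, so the term $\eta k$ in Thm. 2(a) is optimal up to a factor $O(\log^2k)$. In (b) and (c) the gap is maximal, since $\sigma_{k+1}=0$. Part (b) shows that no weight decay, chosen in advance, can replace smoothing when $\eta k\gg1$. Part (c) shows that heavier smoothing cannot compensate for $B\ll k$.

### 4.4 Quadratic Losses Are Not Robust

**Proposition 4.** *Take a dataset whose bipartite graph of instances and views is connected. Add $d$ instances, each with a single new view of its own. Then every minimizer of MSE-DIET or SCL over encoders into $\mathbb R^d$ is constant on all the original views.*

The corrupted fraction here is $\epsilon=d/N$. If the original data satisfy its spectral condition, Thm. 2(b) still applies as long as $B$ is at most a small multiple of $N$. Smoothed cross entropy therefore succeeds on data where both quadratic losses learn nothing.

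## 5 Discussion

In our model, label smoothing determines whether instance discrimination has a worst-case linear-probe guarantee. For fixed $\rho$ and up to logarithms, the thresholds are $\eta\approx1/k$ and $B\approx k$. Beyond them, and given enough dimensions, every local minimum is good and outliers have limited effect.

The analysis has limits. It needs positive weight decay, and it does not model the normalization or the projector of s-DIET. Like other analyses of unconstrained encoders, it is informative only when augmentations of different instances overlap (Saunshi et al., 2022). The constants are not optimized, so we do not certify the setting $\eta=0.2$ of Gan et al. Indeed, Thm. 3 shows that this setting has no worst-case guarantee when there are many clusters. Our results suggest increasing the smoothing with the number of clusters, which remains to be tested experimentally.

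# Supplementary Materials

## A Theoretical Analysis and Proofs

### A.1 Technical Setup

**Notation.** Let $\pi$ and $\mu$ be the marginals of $P$, and let $U=\pi\otimes\mu$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for $L^2$ and operator norms. Constants $C$ depend at most on $\rho$ and $\gamma$ and may change from line to line.

Put $s(j,x)=w_j^\top f(x)$ and $z_j=s(j,X)$. A bar denotes an average over $j\in S$, and $\mathbb E_i$ denotes expectation given $i\in S$. Elements of $S\setminus\{I\}$ are called negatives. Let

$$
\psi(u)=e^u-1-u,\qquad\chi(u)=u(e^u-1),\qquad\omega(u)=\log\cosh u .
$$

Then $0\le\psi\le\chi$ and $\chi(u)\ge u^2/(1+|u|)$. The function $\omega$ is convex, 1-Lipschitz and comparable to $\min\{u^2,|u|\}$. In particular $\omega(u-v)\le C(\psi(u)+\psi(v))$.

For nonempty $A\subseteq[N]$ define

$$
c_A=\log\frac1{|A|}\sum_{j\in A}e^{z_j},\qquad
\Lambda_A=c_A-\frac1{|A|}\sum_{j\in A}z_j=\frac1{|A|}\min_c\sum_{j\in A}\psi(z_j-c).
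$$

Finally, set

$$
\zeta_j=z_j-c_S=\log(Bq_j),\qquad\Lambda=\Lambda_S=\overline{\psi(\zeta)}=-\bar\zeta,\qquad J=\overline{\chi(\zeta)}\ge\Lambda,\qquad E=\mathbb EJ .
$$

**Sampling identities.** Given $(I,X)$, a pair of indices lies in $S$ with probability $p_1=\frac{B-1}{N-1}$ if it contains $I$, and with probability $p_2=p_1\frac{B-2}{N-2}$ otherwise. Suppose $g$ and $z$ have mean zero on $[N]$. Writing the batch covariance as $\frac1{2B^2}\sum_{j,l\in S}(z_j-z_l)(g_j-g_l)$ gives

$$
\mathbb E[g_I-\bar g\mid I,X]=\beta_0g_I,\qquad
\mathbb E\big[\overline{(z-\bar z)g}\mid I,X\big]=\beta_1z_Ig_I+\frac{\beta_2}N\sum_jz_jg_j,\tag{3}
$$

where

$$
\beta_0=\frac{Np_1}{B}\in\Big[1-\frac1B,1\Big],\qquad\beta_1=\frac{N(p_1-p_2)}{B^2}\in\Big[0,\frac1B\Big],\qquad\beta_2=\beta_1+\frac{N^2p_2}{B^2}.
$$

Note that $\beta_2\ge N^2p_2/B^2\ge1-3/B$.

**Stationarity.** Define the residual operator $R:L^2(\pi)\to L^2(\mu)$ by

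$$
(Rg)(x)=\mathbb E\Big[\sum_{j\in S}(t_j-q_j)g_j\,\Big|\,X=x\Big],\qquad\text{so that}\qquad(R^*h)_i=\mathbb E_i\big[(Bt_i-e^{\zeta_i})h(X)\big].
$$

It acts coordinatewise on vector-valued functions. The gradient of (1) vanishes exactly when

$$
Rw=\lambda f,\qquad R^*f=\lambda w.\tag{4}
$$

Since $R$ annihilates constants, (4) gives $\mathbb Ew_I=0$. Hence $z$ has mean zero on $[N]$. It also gives

$$
\mathbb E\,w_Iw_I^\top=\mathbb E\,f(X)f(X)^\top=:\Sigma .
$$

The nonzero singular values of the kernel $s$ are therefore the nonzero eigenvalues of $\Sigma$, and

$$
\operatorname{tr}\Sigma=m,\qquad\mathbb E_Us^2=\|\Sigma\|_F^2,\qquad\mathbb E_P|s|\le m .
$$

### A.2 Proof of Thm. 1

In Lemmas 1–3, $(W,f)$ is any stationary point, $B\ge13$, and $\eta\ell^2$ is below a small absolute constant. Put $\kappa=\eta a$.

**Lemma 1** (Uniform bounds). *For all views $x$ and instances $i$,*

$$
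|f(x)|^2\le Ca,\qquad|w_i|^2\le Ca,\qquad\mathbb E[J\mid X=x]\le2\kappa,\qquad\mathbb E_i\chi(\zeta_i)\le C\kappa .
$$

*In particular $|z_j|$, $|\zeta_j|$ and $\Lambda$ are at most $Ca$.*

*Proof.* **Step 1: views.** Take the inner product of the first equation in (4) with $f(x)$. Since $z_I-\bar z=\zeta_I+\Lambda$,

$$
\lambda|f(x)|^2+\mathbb E[J\mid x]=\eta\,\mathbb E[z_I-\bar z\mid x]=\eta\,\mathbb E[\zeta_I+\Lambda\mid x].\tag{5}
$$

Fenchel's inequality gives $vu\le\psi(u)+v\log(1+v)$ for $v\ge0$. With $v=4\eta B$, this yields $\eta\zeta_I\le\Lambda/4+\kappa$. As $\eta\le1/4$ and $\Lambda\le J$, we obtain

$$
\lambda|f(x)|^2+\tfrac12\mathbb E[J\mid x]\le\kappa .
$$

This proves the two claims about $x$, with $|f(x)|^2\le a/\rho$.

**Step 2: typical logits.** Fix $x$. By Jensen's inequality and $p_1\ge p_2$,

$$
\frac1N\sum_j\omega(z_j)\le\frac1{N^2}\sum_{j,l}\omega(z_j-z_l)\le\frac1{N^2p_2}\,\mathbb E\Big[\sum_{j,l\in S}\omega(\zeta_j-\zeta_l)\,\Big|\,x\Big]\le C\kappa.\tag{6}
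$$

In the same way,

$$
\omega(z_I)\le\frac1{Np_1}\mathbb E\Big[\sum_{l\in S}\omega(\zeta_I-\zeta_l)\,\Big|\,I,X\Big]\le CB\,\mathbb E[\Lambda\mid I,X].
$$

Define $\Omega_A=|A|\Lambda_A+\sum_{j\in A}\omega(z_j)$. This quantity increases with $A$ and satisfies $\omega(c_A)\le\Omega_A/|A|$. The bounds above give $\mathbb E[\Omega_S\mid x]\le CB\kappa$ for every $x$.

**Step 3: leaving one instance out.** Fix $i$. On the event $i\in S$, put $S'=S\setminus\{i\}$ and $c'=c_{S'}$. We claim that

$$
\mathbb E_i\,\omega(c')\le C\kappa,\qquad B\Pr[c'<-2\mid i\in S]\le\eta.\tag{7}
$$

For the first bound, we embed $S'$ in an ordinary batch.

- Given $I\ne i$, the triple $(I,X,S')$ can be generated from an ordinary triple $(I,X,S)$ conditioned only on $I\ne i$. Delete $i$ if it is present, and delete a uniformly random negative otherwise. Thus $\mathbb E_i[\Omega_{S'}\mid I\ne i]\le2\,\mathbb E\Omega_S$.
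- Given $I=i$ and $X=x$, draw $I'\sim P(\cdot\mid x)$ independently and apply the transposition $(i\ I')$ to $S$. The resulting set contains $S'$ and has the law of an ordinary batch given $X=x$.

Hence $\mathbb E_i\Omega_{S'}\le CB\kappa$, which gives the first bound.

If $c'<-2$, then less than a fraction $1/e$ of $S'$ has $z_j\ge-1$. Since $B\ge13$, at least $B/2$ elements of $S\setminus\{i,I\}$ then have $z_j<-1$. Given $(I,X)$, this set is a uniform sample from at least $N-2$ indices. By (6), at most $C\kappa N$ of these indices have $z_j<-1$. A union bound gives

$$
B\Pr[c'<-2\mid i\in S]\le B\,2^B(C\kappa)^{B/2}\le\kappa^2\le\eta .
$$

Here $C$ is absolute, $\kappa$ is small, and $\eta a^2\le1$. This proves (7).

**Step 4: instances.** Let $L=\max_{j,x}|s(j,x)|$. The difference $c_S-c'$ has the same sign as $\zeta_i$, so

$$
(e^{\zeta_i}-1)z_i\ge(e^{\zeta_i}-1)(\zeta_i+c')=\tfrac12\chi(\zeta_i)+(e^{\zeta_i}-1)\big(\tfrac12\zeta_i+c'\big).
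$$

The last product is negative only if $\zeta_i$ lies between $0$ and $-2c'$. When $c'\ge-2$, it is therefore at least $-C\omega(c')$. When $c'<-2$, it is at least $-BL$, because $e^{\zeta_i}\le B$ and $|c'|\le L$.

Take the inner product of the second equation in (4) with $w_i$. Using $\mathbb E_i|Bt_i-1|\le2\eta$ and (7), we find

$$
\lambda|w_i|^2+\tfrac12\mathbb E_i\chi(\zeta_i)\le3\eta L+C\kappa.\tag{8}
$$

Let $w_*=\max_i|w_i|$. Step 1 gives $L\le w_*\sqrt{a/\rho}$, so $\rho w_*^2\le3w_*\sqrt{a/\rho}+Ca$. Thus $w_*^2\le Ca$ and $L\le Ca$. Substituting into (8) finishes the proof. $\square$

**Lemma 2** (Energy). *With $b=(1+Ca)/(1-3/B)$,*

$$
E+\lambda m=\eta\beta_0\,\mathbb E_Ps,\qquad E\le\eta m,\qquad\|\Sigma\|_F^2\le bE .
$$

*Proof.* Average (5) over $x$ and apply (3) to obtain the identity. The bound on $E$ follows from $\mathbb E_P|s|\le m$. By Lemma 1,

$$
(1+Ca)J\ge\overline{\zeta^2}\ge\overline{(z-\bar z)^2}.
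$$

By (3), the right side has expectation at least $(1-3/B)\,\mathbb E_Us^2$. $\square$

The next lemma linearizes $R$ when one of the two test functions is bounded. Define

$$
\Delta^2=\Big(\ell+\frac1{\eta B}\Big)m+\frac1{B^2}.
$$

**Lemma 3** (Linearization). *Let $g:[N]\to\mathbb R^r$ have mean zero, and let $h:\mathcal X\to\mathbb R^r$. Put $Z=\min\{\|g\|_\infty\|h\|,\ \|g\|\,\|h\|_\infty\}$. Then*

$$
\Big|\langle Rg,h\rangle-\eta\,\mathbb E_P[g^\top h]+\beta_2\,\mathbb E_U[s\,g^\top h]\Big|\le C\eta\Delta Z .
$$

*Proof.* Since $Bq_j-1=\zeta_j+\psi(\zeta_j)$ sums to zero over $S$,

$$
\sum_{j\in S}(t_j-q_j)g_j=\eta(g_I-\bar g)-\overline{(z-\bar z)g}-\overline{\psi(\zeta)g}+\Lambda\bar g .
$$

By (3), the expression inside the absolute value equals

$$
-\eta(1-\beta_0)\mathbb E_P[g^\top h]-\beta_1\mathbb E_P[s\,g^\top h]-\mathbb E\big[h^\top\overline{\psi(\zeta)g}\big]+\mathbb E[\Lambda\,\bar g^\top h].
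$$

We bound the four terms, using $a\le4\eta B$.

1. The first is at most $\eta Z/B$ in absolute value.
2. Since $\mathbb E_Ps^2\le Cam$, the second is at most $CZ\sqrt{am}/B\le CZ\sqrt{\eta m/B}$.
3. Lemma 1 gives $\mathbb E[\Lambda|h|^2]\le2\kappa\|h\|^2$ and $\mathbb E\,\overline{\psi(\zeta)|g|^2}=\frac1N\sum_i|g_i|^2\,\mathbb E_i\psi(\zeta_i)\le C\kappa\|g\|^2$. Bound either function by its supremum and apply Cauchy–Schwarz with weights $\psi(\zeta_j)$. The third term is then at most $CZ\sqrt{\kappa E}\le C\eta Z\sqrt{am}$.
4. The same argument bounds the fourth term by $C\eta\sqrt{am}\,\|g\|_\infty\|h\|$. Also, $\mathbb E|\bar g|^2\le\|g\|^2/B$ and $\mathbb E\Lambda^2\le CaE$, which bound it by $C\eta\sqrt m\,\|g\|\,\|h\|_\infty$. $\square$

**Lemma 4** (The residual is small). *Under the hypotheses of Thm. 1, $\|R\|\le(1-\gamma/2)\eta$.*

*Proof.* Take scalar functions $g,h$ with $\|g\|=\|h\|=1$ and a unit vector $e\in\mathbb R^d$. The second derivative of (1) in the direction $(ge,he)$ is

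$$
\mathbb E\operatorname{Var}_{j\sim q}\big(e^\top(g_jf(X)+h(X)w_j)\big)-2\langle Rg,h\rangle+2\lambda\ \ge\ 0 .
$$

Average over $e$ in an orthonormal basis. With $F_j=|g_jf(X)+h(X)w_j|^2$, we get

$$
\langle Rg,h\rangle\le\lambda+\frac1{2d}\,\mathbb E\,\overline{e^\zeta F}.
$$

Separating the cases $u\le\gamma/8$ and $u>\gamma/8$ shows that $e^u\le1+\gamma/4+(8/\gamma)\chi(u)$. By Lemma 1, $F_j\le Ca(g_j^2+h(X)^2)$, and hence $\mathbb E\,\overline{\chi(\zeta)F}\le Ca\kappa$.

In $\mathbb E\bar F$, the index $j=I$ contributes at most $Ca/B\le C\eta$. Since $p_1/B\le1/N$, the negatives contribute at most

$$
\mathbb E_UF=2m+2\,\mathbb E_\pi[gw]^\top\mathbb E_\mu[hf]\le2m+2\|\Sigma\|_F .
$$

Condition (2) gives $m\le\eta d$, so Lemma 2 gives $\|\Sigma\|_F\le C\eta\sqrt{\ell d}$. Altogether,

$$
\|R\|\le\lambda+\frac md+\frac{\gamma\eta}4+C\eta\Big(\sqrt{\ell/d}+\ell^2/d\Big).
$$

By (2) and the lower bound on $d$, this is at most $(1-\gamma/2)\eta$. $\square$

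*Proof of Thm. 1.* We regard $y$ as a vector-valued element of $L^2(\pi)\oplus L^2(\mu)$. Let $\mathcal T$ be the self-adjoint Markov operator

$$
\mathcal T(g,h)=\big(\mathbb E[h(X)\mid I],\ \mathbb E[g(I)\mid X]\big),
$$

and let $\mathcal D=\mathrm{Id}-\mathcal T\succeq0$. Then $\langle y,\mathcal Dy\rangle=\mathbb E|y(I)-y(X)|^2=2\alpha$.

Put $y'=\gamma(\gamma+\mathcal D)^{-1}y$. This is a convex combination of the functions $\mathcal T^ny$, so it takes values in the simplex. Since $\xi^2/(\gamma+\xi)^2\le\xi/(4\gamma)$ for $\xi\ge0$,

$$
\|y-y'\|^2\le\frac\alpha{2\gamma},\qquad\mathcal Dy'=\gamma(y-y').
$$

Subtract the constant $\mathbb Ey'(I)$ from both components of $y'$, and call the result $v=(v_1,v_2)$. Then $|v|\le\sqrt2$, $v_1$ has mean zero, and $\mathcal Dv=\mathcal Dy'$.

Let $g$ be the residual of $v_1$ after projection onto the span of the coordinates of $w$. Let $h$ be the residual of $v_2$ after projection onto the span of the coordinates of $f$. Write $G=(g,h)$. The function $g$ has mean zero, and (4) gives

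$$
\langle Rg,h\rangle=\langle Rv_1,h\rangle=\langle Rg,v_2\rangle .
$$

Apply Lemma 3 to $(v_1,h)$ and to $(g,v_2)$. In both cases the term involving $\mathbb E_U$ vanishes by orthogonality. Adding the two estimates,

$$
2\langle Rg,h\rangle\ge\eta\langle G,\mathcal Tv\rangle-C\eta\Delta\|G\|\ge\eta\|G\|\big(\|G\|-\gamma\|y-y'\|-C\Delta\big).
$$

By Lemma 4, the left side is at most $(1-\gamma/2)\eta\|G\|^2$. Hence $\|G\|\le2\|y-y'\|+C\Delta$. On $\mathcal X$, the function $y'-h$ is an affine function of $f$. Therefore

$$
\sqrt{\mathcal E(f,y)}\le\|y-y'\|+\|h\|\le3\sqrt{\alpha/(2\gamma)}+C\Delta .
$$

Squaring proves the theorem. $\square$

### A.3 Proof of Thm. 2

We may assume that $B$ is large and $\eta\ell^2$ is small, since otherwise the claimed bounds exceed $1$. It remains to verify (2) with $\gamma/2$ in place of $\gamma$, and to bound $m$.

Multiplication by $\sqrt{1-\epsilon}$ is a contraction from $L^2$ of each marginal of $P$ to $L^2$ of the corresponding marginal of $P_0$. So the $j$-th singular value of the bilinear form $(1-\epsilon)\mathbb E_{P_0}[gh]$ on $L^2(\pi)\times L^2(\mu)$ is at most $\sigma_j$. Von Neumann's trace inequality and Lemma 1 give

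$$
\mathbb E_Ps\le\sigma_{k+1}m+\sqrt k\,\|\Sigma\|_F+C\epsilon a .
$$

By Lemma 2,

$$
E+\eta(\rho-\sigma_{k+1})m\le\eta\sqrt k\,\|\Sigma\|_F+C\epsilon\eta a.\tag{9}
$$

**Part (a).** We have $\eta\sqrt k\,\|\Sigma\|_F\le\eta\sqrt{kbE}\le E+\eta^2kb/4$ and $b\le C\ell$. So (9) gives

$$
m\le C(\eta k\ell+\epsilon a).
$$

The hypothesis on $d$ then gives $m/(\eta d)\le\gamma/2$. Substituting the bound on $m$ into Thm. 1 and using $a\le4\eta B$ proves the claim.

**Part (b).** Use $m\le\sqrt d\,\|\Sigma\|_F$ and $E\ge\|\Sigma\|_F^2/b$ in (9) to get

$$
\|\Sigma\|_F^2/b\le\eta\big((1-\gamma-\rho)\sqrt d+\sqrt k\big)\|\Sigma\|_F+C\epsilon\eta^2B .
$$

Solving this quadratic inequality gives

$$
\frac m{\eta d}\le\frac{\|\Sigma\|_F}{\eta\sqrt d}\le b\Big(1-\gamma-\rho+\sqrt{k/d}\Big)+\sqrt{Cb\,\epsilon B/d}.
$$

Here $b\le1+C\eta B+C/B$. Under our hypotheses, the right side is at most $1-\gamma/2-\rho$. Thm. 1 applies with $m\le\eta d$ and $\ell\le2$, and its second term is at most $Cd/B$. $\square$

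### A.4 Proof of Thm. 3

We identify a table of logits with the operator that has it as kernel, and write $\|\cdot\|_*$ for the nuclear norm. The cross-entropy term of (1) is a convex function $\mathcal L_0(s)$ with gradient $-R$.

**Lemma 5** (Optimality). *Let $s^*$ have rank at most $d$, and let each column $s^*(\cdot,x)$ have mean zero. Suppose its residual satisfies $\|R\|\le\lambda$ and $\langle R,s^*\rangle=\lambda\|s^*\|_*$. Then every global minimizer of (1) has logits $s^*$, and every linear relation among the columns of $s^*$ also holds among the vectors $f(x)$.*

*Proof.* The penalty in (1) is at least $\lambda\|s\|_*$, with equality for a balanced factorization (Srebro et al., 2004). Convexity gives

$$
\mathcal L_0(s)+\lambda\|s\|_*\ge\mathcal L_0(s^*)-\langle R,s-s^*\rangle+\lambda\|s\|_*\ge\mathcal L_0(s^*)+\lambda\|s^*\|_* .
$$

Each index shares a batch with $I$ with positive probability. So $\mathcal L_0$ is strictly convex in each column modulo constants. Minimizers have centered columns by (4), and hence $s=s^*$.

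By (4), each $f(x)$ lies in the span of the $w_j$. A linear combination of features that is orthogonal to every $w_j$ therefore vanishes. $\square$

#### A.4.1 Part (a)

**Data.** Let $M$ be a large integer depending only on $\rho$. Let $n$ be the largest integer with $n\le2/\eta$ and $2Mn+3\le k$. For $k\ge4M+3$, we have $n\ge2$ and $\eta n\ge\min\{1,\eta k\}/C$. Put

$$
N=\Big\lceil\frac{8n^M}{\rho^2\eta n}\Big\rceil,\qquad\delta=\frac{2n^M}N\in\Big[\frac{\rho^2\eta n}8,\frac{\rho^2\eta n}4\Big].
$$

Then $\delta\le\rho^2/2$ and $\eta N\le k^C$.

The instances form three components. Two are copies of the grid $[n]^M$, each of mass $\delta/2$. A view of a grid point lies in the same grid: independently, each coordinate is kept with probability $\sigma$ and resampled uniformly otherwise. We choose $\sigma$ below. The remaining instances share a single view. Label the first grid by one class and everything else by the other, so that $\alpha=0$.

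**Logits.** Within each grid, let

$$
s^*(j,x)=\theta\sum_{l=1}^M\big(\mathbf 1[j_l=x_l]-1/n\big),
$$

and let all other logits be zero. The average of $e^{s^*(j,x)}$ over the grid containing $x$ is $e^{M\varphi(\theta)}$, where

$$
\varphi(\theta)=\log\Big(1+\frac{e^\theta-1}n\Big)-\frac\theta n\ \ge\ \frac{\min\{\theta,1\}^2}{8n}\qquad(\theta\ge0).
$$

The inequality holds because $\varphi$ is convex, $\varphi(0)=\varphi'(0)=0$, and $\varphi''\ge1/(4n)$ on $[0,1]$. Put $\xi=\eta-\lambda/2$ and choose $\theta>0$ so that

$$
\frac\delta2\big(e^{M\varphi(\theta)}-1\big)=\frac\xi{1-\xi}.
$$

Since $1-\xi\ge\rho/2$, we get $M\varphi(\theta)\le32/(\rho^3n)$. Thus $\theta\le16/\sqrt{\rho^3M}$ for large $M$.

Consider the softmax at a view $x$ in a grid. It puts mass $p=\xi+(1-\xi)\delta/2\le\eta n$ on that grid. Conditionally on the grid, it keeps each coordinate of $x$ with probability

$$
\tau=\frac{e^\theta-1}{n+e^\theta-1}\le\frac{2\theta}n
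$$

and resamples it otherwise. It is uniform outside the grid.

Now set $\sigma=\rho+p\tau/\eta\le\rho+2\theta$. For large $M$, we have $\sigma\le\min\{1,2\rho\}$ and $\sigma^2\le\rho-\gamma$. At most $3+2M(n-1)\le k$ singular values exceed $\sigma^2$, so $\sigma_{k+1}\le\rho-\gamma$.

**Residual.** We check $R$ on three mutually orthogonal subspaces, whose images are also mutually orthogonal.

1. On functions of pure degree $l\ge1$ on one grid, $R$ multiplies by $\eta\sigma^l-p\tau^l$. For $l=1$ this equals $\lambda$. For $l\ge2$ it lies in $[-\lambda,\lambda]$, because $\sigma^2\le\rho$ and $p\tau\le\lambda$.
2. On mean-zero functions supported on the third component, $R$ vanishes.
3. Let $g$ be constant on each component. We may center it, since $R$ annihilates constants. Then $Rg=\lambda g/2$ on the grids and $Rg=\eta g$ on the third component. By Cauchy–Schwarz, that component carries at most a fraction $\delta$ of $\|g\|^2$. Hence $\|Rg\|^2\le(\lambda^2/4+\eta^2\delta)\|g\|^2\le\lambda^2\|g\|^2$.

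The operator $s^*$ is a positive multiple of the projection onto the functions of degree one, so Lemma 5 applies. The columns of $s^*$ sum to zero over each grid, so $f$ has mean zero on each grid. Any affine probe therefore has the same mean $u$ on both grids. By Jensen's inequality,

$$
\mathcal E(f,y)\ge\frac\delta2\min_u\big(|u-e_1|^2+|u-e_2|^2\big)=\frac\delta2 .\qquad\square
$$

#### A.4.2 Parts (b) and (c)

Arrange the $k$ instances in disjoint 4-cycles, and take $\mathcal X=[k]$. A view equals its instance with probability $1-\alpha$, and equals each of the two neighbors with probability $\alpha/2$. Labels alternate around each cycle, so the leakage is $\alpha$.

For $\theta\ge0$, give view $x$ the logit $2\theta$ at instance $x$, the logit $\theta$ at its two neighbors, and $0$ elsewhere. Subtract the common mean to obtain $s^*$. This matrix is positive semidefinite. On each cycle its columns satisfy

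$$
s^*(\cdot,x_0)+s^*(\cdot,x_2)=s^*(\cdot,x_1)+s^*(\cdot,x_3).
$$

If Lemma 5 applies, the features satisfy the same relation. The two classes in each cycle then share a midpoint, so every affine classifier errs on at least one view in each cycle.

By symmetry, $(Rg)(x)=\sum_jr(j,x)g_j$, where $r$ takes a value $r_{\rm own}$ at $j=x$, a value $r_{\rm nb}$ at the neighbors, and a value $r_{\rm far}$ elsewhere. If $\lambda\ge\eta\beta_0$, take $\theta=\alpha=0$. Then $\|R\|=\eta\beta_0$ and Lemma 5 applies with $s^*=0$. Otherwise it suffices to arrange

$$
r_{\rm nb}=r_{\rm far},\qquad r_{\rm own}-r_{\rm far}=\lambda,\tag{10}
$$

because $R$ is then $\lambda$ times the projection onto mean-zero functions.

**Part (b).** Here $\beta_0=1$ and $r(j,x)=\eta P(j\mid x)+(1-\eta)/k-q_j$. Put $\beta=k(\eta-\lambda)/(1-\eta+\lambda)$, and let $u>0$ solve $u^2+4u=\beta$. Substitution shows that (10) holds with

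$$
e^\theta=1+u,\qquad\alpha=2(1-\rho)u/\beta\le1/2 .
$$

Since $u\le\sqrt\beta$ and $\beta\ge k\eta(1-\rho)$, we have $\alpha\le2/\sqrt{\eta k}$.

**Part (c).** Define

$$
\phi(u)=\eta+\frac{1-\eta}B-\frac{e^u}{e^u+B-1}.
$$

If $e^u=1+\nu B/(1-\nu)$, then $\phi(u)=(\eta-\nu)(1-1/B)$. Let $2\theta_0$ correspond to $\nu=5\eta/4$. Since $e^{\theta_0}-1\le(e^{2\theta_0}-1)/2$ and $\eta\le1/2$, the value $\theta_0$ corresponds to some $\nu\le10\eta/11$. Hence

$$
\phi(2\theta_0)\le-\eta/8,\qquad\phi(\theta)\ge\eta/22\quad\text{for }0\le\theta\le\theta_0 .
$$

For $\theta\le\theta_0$, every batch has $|t_j-q_j|=O(\eta)$ for all $j\in S$. Moreover, with probability $1-O(B/k)$, none of $j$, $x$ and the two neighbors of $x$ is a negative. With absolute implied constants, this gives

$$
r_{\rm nb}-r_{\rm far}=\frac\alpha2\phi(\theta)+O\Big(\frac{\eta B}k\Big),\qquad r_{\rm own}-r_{\rm far}=(1-\alpha)\phi(2\theta)+O\Big(\frac{\eta B}k\Big).
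$$

The first difference is affine in $\alpha$. It is nonpositive at $\alpha=0$, as one sees by exchanging a neighbor with a far instance in the batch. It is positive at $\alpha_0=C_1B/k$ for a large absolute constant $C_1$, and $\alpha_0\le1/2$ if $C_0\ge2C_1$. It therefore has a unique zero $\alpha(\theta)\in[0,\alpha_0)$, which is continuous in $\theta$ and satisfies $\alpha(0)=0$.

Along this curve, the second difference equals $\eta\beta_0>\lambda$ at $\theta=0$. For large $C_0$, it is negative at $\theta_0$. The intermediate value theorem gives (10). $\square$

### A.5 Proof of Prop. 4

Let $K=dP/dU$. The MSE-DIET loss is

$$
\tfrac12\mathbb E|Wf(X)-e_I|^2=\tfrac1{2N}\,\mathbb E_U(Ns-K)^2+\text{const}.
$$

By the Eckart–Young theorem, the coordinates of any minimizing encoder span a leading $d$-dimensional singular subspace of the augmentation operator, provided $\sigma_d>0$. The same holds for SCL, which is the rank-$d$ approximation problem for the positive-pair kernel (HaoChen et al., 2021).

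The enlarged graph has $d+1$ connected components. The singular value $1$ therefore has multiplicity $d+1$, and its singular functions are exactly those that are constant on each component. Every coordinate of $f$ is such a function. $\square$

## B Extended Related Works

Our leakage assumption and the benchmark $\alpha/\gamma$ come from HaoChen et al. (2021). Luthra et al. (2026) study which downstream tasks can be recovered from whitened self-supervised representations. Work on neural collapse describes cross-entropy minimizers with label smoothing (Guo et al., 2024) and with more classes than dimensions (Jiang et al., 2023). There each input has one label, while our guarantee rests on the overlap between instances.

Bounding a dual variable through second-order optimality is the method of Burer and Monteiro (2005). Zhu et al. (2021) apply it to cross entropy when the dimension exceeds the number of classes, which here would mean $d>N$. The averaging over coordinate directions in Lemma 4 follows an idea of Mei et al. (2017). The observation that relaxations with bounded entries resist localized eigenvectors is familiar from community detection (Guédon and Vershynin, 2016). In our setting no such bound is imposed, and Lemma 1 derives one from stationarity.
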